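\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Convergence Proof for Inertial Primal-Dual Dynamics with Implicit Hessian-Driven Damping in Continuous and Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Gao, He and Teo recently obtained convergence rates for an inertial primal-dual system with implicit Hessian-driven damping, and for its implicit discretization, when a strongly convex function is minimized under linear equality constraints. We derive both results from one elementary inequality. The primal equation is multiplied by the vector that drives the dual equation, and the product is expanded in a shifted time derivative, where all coefficients are nonnegative. The same computation serves in continuous and discrete time, and the gradient need not be Lipschitz continuous. The argument also raises the upper bound on the normalized damping parameter to $9/4$, from $(\sqrt{10}-1)/3$ in continuous time and $(\sqrt5-1)/2$ in discrete time. The constant $9/4$ cannot be increased.
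\end{abstract}

\noindent\textbf{Keywords} Primal-dual dynamics $\cdot$ Implicit Hessian-driven damping $\cdot$ Lyapunov function $\cdot$ Convergence rate

\smallskip
\noindent\textbf{Mathematics Subject Classification} 90C25 $\cdot$ 37N40 $\cdot$ 34D05

\section{Introduction}

Given a differentiable $\mu$-strongly convex function $f:\R^n\to\R$ with $\mu>0$, a matrix $A\in\R^{m\times n}$ and a vector $b\in\R^m$, we are concerned with the problem
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad Ax=b,
\end{equation}
whose Lagrangian is $\Lag(x,\lambda)=f(x)+\ip{\lambda}{Ax-b}$.

Many accelerated methods for Problem \eqref{prob} come from inertial dynamics for $\Lag$. Zeng et al.\ \cite{zeng} used second-order equations with vanishing damping for both variables. He et al.\ \cite{hhf} kept inertia in the primal variable only, and obtained rates governed by a time-scaling function. Luo \cite{luo} analyzed an accelerated primal-dual flow together with its implicit and explicit discretizations. For recent results under strong convexity, see Zhang et al.\ \cite{zxh} and the earlier work described there.

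Oscillations in such systems can be damped by evaluating the gradient at an extrapolated point. This device, known as implicit Hessian-driven damping, was studied by Alecsa et al.\ \cite{alp}. For the unconstrained system
\[
\ddot x+2\sqrt\mu\,\dot x+\nabla f(x+\beta\dot x)=0,\qquad 0\le\beta\sqrt\mu\le\tfrac12,
\]
Attouch et al.\ \cite[Section 4.2]{afk} derived rates from the energy $f(x+\beta\dot x)-\min f+\frac12\|\sqrt\mu(x-x^*)+\dot x\|^2$, where $x^*$ is the minimizer. Li et al.\ \cite{lhx} brought implicit Hessian-driven damping to linearly constrained problems. Other primal-dual systems with implicit or explicit Hessian-driven damping appear in \cite{lx,wp}.

The work closest to ours is that of Sun, Gao, He and Teo \cite{sght}, who introduced the system
\begin{equation}\label{system}
\left\{
\begin{aligned}
&\ddot x+2\sqrt\mu\,\dot x+\nabla f(z)+A^\top\lambda=0,\qquad z=x+\beta\dot x,\\
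&\dot\lambda=\eta(t)\Big(A\big(z+\tfrac1{\sqrt\mu}\dot z\big)-b\Big).
\end{aligned}
\right.
\end{equation}
Here $\beta\ge0$, and $\eta:[t_0,+\infty)\to(0,+\infty)$ is differentiable, non-decreasing and tends to $+\infty$. Their main result \cite[Theorem 3.1]{sght} assumes that $\nabla f$ is Lipschitz continuous, $\beta\sqrt\mu\le(\sqrt{10}-1)/3$ and $\dot\eta\le\frac{\sqrt\mu}2\eta$. It states that $(x,\lambda)$ is bounded and that the objective error, the feasibility measure, the distance to the solution and the velocity are all $\mathcal O(\eta^{-1/2})$. The analogue for an implicit algorithm is \cite[Theorem 4.1]{sght}.

The only proofs of these theorems that we know are those in \cite{sght}. There an energy is differentiated and $\ddot x$ is eliminated by means of the primal equation. This creates several mixed terms in the gradient, the velocity and the multiplier, which must be estimated or reassembled into the dual equation. The feasibility and objective rates are then obtained at $z$ from an integral lemma and transferred to $x$. The algorithm requires a second, longer computation and a summation lemma.

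We do not eliminate $\ddot x$. Instead we multiply the primal equation by $z-x^*+\dot z/\sqrt\mu$, the vector to which the dual equation applies $A$. This has the following consequences.
\begin{itemize}
\item \textbf{In continuous time.} The multiplier occurs in one term, which the dual equation cancels. The nonlinearity occurs in one term, which convexity controls. What remains does not involve $f$ or $A$, and is estimated by discarding squares. The feasibility and objective rates follow at once from the rate for $\|x-x^*\|$. The only restriction on $\beta$ is the sign of one coefficient, which gives the optimal range $\beta\sqrt\mu\le9/4$.
\item \textbf{In discrete time.} The computation uses only the linearity of the time derivative and the chain rule, as an inequality, for convex functions. Backward differences have both properties, so the computation need not be repeated.
\end{itemize}

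The general tools are not new. Subtracting the quadratic part of $f$, multiplying by a combination of a signal and its derivative, and shifting the derivative by the desired rate belong to Popov's method in stability theory \cite{popov}. Gannot \cite{gannot} applies that method to damped oscillators, including Hessian-damped ones. That an implicit Euler step inherits the decay of a convex Lyapunov function is a principle developed by Chen and Luo \cite{cl}; see also \cite[Theorem 3.2]{clw}. We also keep from \cite{sght} the form of the total energy, namely $\eta$ times a primal energy plus a multiple of $\|\lambda-\lambda^*\|^2$. Our contribution is the decomposition in Proposition \ref{key}, with the primal energy and the parameter range that it produces.

Section 2 sets up a notation common to both kinds of time. Section 3 proves the key inequality and the rates for System \eqref{system}, and then treats non-smooth objectives. Section 4 deduces the rates for the algorithm.

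\section{Preliminaries}

Strong convexity means that $f-\frac\mu2\|\cdot\|^2$ is convex. As in \cite{sght}, we assume that $\Lag$ has a saddle point. We fix an arbitrary one, $(x^*,\lambda^*)$, so that $\nabla f(x^*)+A^\top\lambda^*=0$ and $Ax^*=b$. The function
\[
h(\xi):=\frac1\mu\big(\Lag(x^*+\xi,\lambda^*)-\Lag(x^*,\lambda^*)\big)-\frac12\|\xi\|^2
\]
is convex, with $h(0)=0$ and $\nabla h(0)=0$. Hence
\begin{equation}\label{hprop}
0\le h(\xi)\le\ip{\nabla h(\xi)}{\xi},\qquad\forall\xi\in\R^n.
\end{equation}
A finite convex function on $\R^n$ is Lipschitz continuous on bounded sets. So for each bounded set $B$ there is a constant $C_B$ such that
\begin{equation}\label{lip}
|f(x)-f(x^*)|+\|Ax-b\|\le C_B\|x-x^*\|,\qquad\forall x\in B.
\end{equation}

By a \emph{path} we mean either a differentiable function $q(t)$ or a sequence $(q_k)$. In the two cases we put, respectively,
\[
Dq:=\frac{\dot q}{\sqrt\mu}\qquad\text{and}\qquad(Dq)_k:=\frac{q_k-q_{k-1}}\tau,
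\]
where $\tau>0$ is fixed. In both cases $D$ is linear, and we define the shifted derivative
\[
S:=D+\tfrac14 .
\]
Relations between paths are meant at every time or index at which all their terms are defined.

\begin{lemma}\label{chain}
Every path $q$ in $\R^n$ satisfies
\[
\big(D+\tfrac12\big)\tfrac12\|q\|^2\le\ip{q}{Sq}
\qquad\text{and}\qquad
\big(D+\tfrac12\big)h(q)\le\ip{\nabla h(q)}{q+Dq}.
\]
\end{lemma}

\begin{proof}
If $\varphi$ is convex and differentiable, then $D[\varphi(q)]\le\ip{\nabla\varphi(q)}{Dq}$. For functions this is the chain rule, and for sequences it is the gradient inequality $\varphi(q_k)-\varphi(q_{k-1})\le\ip{\nabla\varphi(q_k)}{q_k-q_{k-1}}$. For the first claim, take $\varphi=\frac12\|\cdot\|^2$ and add $\frac14\|q\|^2$. For the second, take $\varphi=h$ and use \eqref{hprop}.
\end{proof}

\section{The Continuous-Time Dynamics}

For a path $u$ and a number $\theta\ge0$, we write
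\begin{equation}\label{notation}
y:=u+\theta Du,\qquad w:=y+Dy,\qquad v:=u+Du,\qquad p:=Su.
\end{equation}
If $u=x-x^*$ and $\theta=\beta\sqrt\mu$, then $y=z-x^*$. After division of its first equation by $\mu$, System \eqref{system} reads
\begin{align}
D^2u+2Du+y+\nabla h(y)&=-\tfrac1\mu A^\top(\lambda-\lambda^*),\label{primal}\\
\dot\lambda&=\eta Aw.\label{dual}
\end{align}
The next proposition estimates the product of $w$ with the left-hand side of \eqref{primal}. It holds for arbitrary paths, whether or not they solve the system.

\begin{proposition}\label{key}
Let $0\le\theta\le\frac94$, so that $c:=\frac34-\frac\theta3\ge0$ and $d:=1-\frac\theta4>0$. Let $u$ be a twice differentiable function or a sequence in $\R^n$, and put
\begin{equation}\label{W}
W:=h(y)+\tfrac12\Big((d+c\theta)\|v\|^2+\tfrac43\theta^2\|p\|^2+\tfrac94d\|u\|^2\Big).
\end{equation}
Then $W\ge\frac d2\big(\|u\|^2+\|v\|^2\big)$ and
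\begin{equation}\label{keyineq}
\big(D+\tfrac12\big)W\le\ip{D^2u+2Du+y+\nabla h(y)}{w}.
\end{equation}
\end{proposition}

\begin{proof}
The lower bound holds because $h\ge0$. From \eqref{notation} we have $v=p+\frac34u$ and $Du=\frac43p-\frac13v$. Therefore
\begin{gather*}
D^2u+2Du+y=(D+1)v+\theta Du=(Sv+cv)+\tfrac43\theta p,\\
w=v+\theta Dv=\theta Sv+dv=\theta Sp+\big(1+\tfrac\theta2\big)p+\tfrac34du.
\end{gather*}
All the coefficients here are nonnegative. We use the last two expressions for $w$ in turn, and discard $\theta\|Sv\|^2$ and $(1+\frac\theta2)\|p\|^2$, respectively:
\begin{align*}
\ip{Sv+cv}{w}&\ge(d+c\theta)\ip{v}{Sv}+cd\|v\|^2,\\
\ip{p}{w}&\ge\theta\ip{p}{Sp}+\tfrac34d\ip{u}{Su}.
\end{align*}
Add $\frac43\theta$ times the second line to the first. Since $\|v\|^2=\|Su+\frac34u\|^2\ge3\ip{u}{Su}$ and $3c+\theta=\frac94$, we get
\[
\ip{D^2u+2Du+y}{w}\ge(d+c\theta)\ip{v}{Sv}+\tfrac43\theta^2\ip{p}{Sp}+\tfrac94d\ip{u}{Su}.
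\]
Now \eqref{keyineq} follows from the first inequality of Lemma \ref{chain} for $v$, $p$, $u$ and the second for $y$.
\end{proof}

The following theorem contains \cite[Theorem 3.1]{sght}. Note that $\eta$ is continuous, and so is the gradient of the differentiable convex function $f$. Thus any solution of System \eqref{system} with locally absolutely continuous $(x,\dot x,\lambda)$ has $x\in C^2$ and $\lambda\in C^1$.

\begin{theorem}\label{cont}
Assume that $0\le\beta\le\frac9{4\sqrt\mu}$ and $\dot\eta\le\frac{\sqrt\mu}2\eta$. Then every solution $(x,\lambda)$ of System \eqref{system} on $[t_0,+\infty)$ is bounded, and each of
\[
|f(x(t))-f(x^*)|,\qquad\|Ax(t)-b\|,\qquad\|x(t)-x^*\|,\qquad\|\dot x(t)\|
\]
is $\mathcal O\big(1/\sqrt{\eta(t)}\big)$ as $t\to+\infty$.
\end{theorem}

\begin{proof}
Take $u=x-x^*$ and $\theta=\beta\sqrt\mu$. By \eqref{keyineq} and \eqref{primal},
\begin{equation}\label{decay}
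\big(D+\tfrac12\big)W\le-\tfrac1\mu\ip{\lambda-\lambda^*}{Aw}.
\end{equation}
Put $E:=\eta W+\frac1{2\sqrt\mu}\|\lambda-\lambda^*\|^2$. Then \eqref{dual} and \eqref{decay} give
\[
DE=(D\eta)W+\eta\Big(DW+\tfrac1\mu\ip{\lambda-\lambda^*}{Aw}\Big)\le\Big(\frac{\dot\eta}{\sqrt\mu}-\frac\eta2\Big)W\le0.
\]
Hence $\lambda$ is bounded and $\frac d2(\|u\|^2+\|v\|^2)\le W\le E(t_0)/\eta$. This gives the rates for $x-x^*=u$ and $\dot x=\sqrt\mu(v-u)$. Since $\eta\ge\eta(t_0)$, it also shows that $x$ is bounded, and \eqref{lip} gives the other two rates.
\end{proof}

The fastest admissible scaling yields exponential decay.

\begin{corollary}\label{expo}
If $0\le\beta\le\frac9{4\sqrt\mu}$ and $\eta(t)=\eta(t_0)e^{\sqrt\mu(t-t_0)/2}$, then the four quantities in Theorem \ref{cont} are $\mathcal O(e^{-\sqrt\mu\,t/4})$.
\end{corollary}

\begin{remark}\label{sharp}
The constant $\frac94$ is optimal. Take $f=\frac\mu2\|\cdot\|^2$, $b=0$ and a matrix $A$ whose kernel contains a vector $a\ne0$. Let $\theta=\beta\sqrt\mu>\frac94$. The polynomial $\sigma^2-(2+\theta)\sigma+1$ equals $1$ at $0$ and $(9-4\theta)/16<0$ at $\frac14$, so it has a root $\sigma\in(0,\frac14)$. Then $x(t)=e^{-\sigma\sqrt\mu\,t}a$ and $\lambda(t)=0$ solve System \eqref{system} for every $\eta$. Since $x^*=0$, the conclusion of Corollary \ref{expo} fails.
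\end{remark}

A non-smooth version is stated in \cite[Theorem 3.2]{sght} on the basis of Moreau--Yosida regularization. The proof above extends to that case without regularization. For this extension only, we use the following chain rule \cite[Lemme 3.3]{brezis}. Let $\varphi$ be proper, lower semicontinuous and convex, let $q\in H^1(t_0,T;\R^n)$, and let $g\in L^2(t_0,T;\R^n)$ satisfy $g\in\partial\varphi(q)$ a.e. Then $\varphi(q)$ is absolutely continuous on $[t_0,T]$, with derivative $\ip{g}{\dot q}$ a.e.

\begin{theorem}\label{nonsmooth}
Let $f:\R^n\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and $\mu$-strongly convex, let $(x^*,\lambda^*)$ be a saddle point of $\Lag$, and let $\beta,\eta$ be as in Theorem \ref{cont}. Suppose that $x\in H^2_{\rm loc}([t_0,+\infty))$ and $\lambda\in H^1_{\rm loc}([t_0,+\infty))$ satisfy System \eqref{system} a.e., its first equation being read as
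\[
-\ddot x-2\sqrt\mu\,\dot x-A^\top\lambda\in\partial f(z).
\]
Then the conclusions of Theorem \ref{cont} hold, the one on objective values provided that $f(x(t_0))<+\infty$.
\end{theorem}

\begin{proof}
The function $h$ is still convex with $h\ge h(0)=0$. Equation \eqref{primal} holds a.e.\ with $\nabla h(y)$ replaced by a locally square integrable $g\in\partial h(y)$, and $\ip{g}{y}\ge h(y)$. By the chain rule just quoted, Lemma \ref{chain} and Proposition \ref{key} hold a.e.\ with the same replacement. Since $0\le\dot\eta\le\frac{\sqrt\mu}2\eta$, the energy $E$ is locally absolutely continuous, and $DE\le0$ a.e.\ as before. This proves every conclusion except the objective rate, and gives $h(y)\le E(t_0)/\eta$.

Because $f(x)-f(x^*)=\mu h(u)+\frac\mu2\|u\|^2-\ip{\lambda^*}{Au}$, it remains to show that $h(u)=\mathcal O(\eta^{-1/2})$. If $\beta=0$, then $u=y$ and we are done. Otherwise, solving $u+\beta\dot u=y$ and applying Jensen's inequality gives
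\[
h(u(t))\le e^{-(t-t_0)/\beta}h(u(t_0))+\frac1\beta\int_{t_0}^te^{-(t-r)/\beta}h(y(r))\,\mathrm dr.
\]
Here $h(u(t_0))\le C\eta(t_0)^{-1/2}$ and $h(y(r))\le C\eta(r)^{-1/2}$ for some constant $C$. The claim follows from $\eta(r)^{-1/2}\le e^{\sqrt\mu(t-r)/4}\eta(t)^{-1/2}$ for $r\le t$, together with $1/\beta>\sqrt\mu/4$.
\end{proof}

\begin{remark}
The condition $f(x(t_0))<+\infty$ is not stated in \cite{sght}, but it cannot simply be dropped. Let $f$ be the indicator function of $\{0\}\subset\R$, and let $A=1$, $b=0$, $\beta>0$. Then $x(t)=e^{-t/\beta}$, $\lambda(t)=0$ is a solution with $z\equiv0$ and $f(x(t))=+\infty$ for all $t$.
\end{remark}

\section{The Inertial Primal-Dual Algorithm}

We return to differentiable $f$. Fix $s>0$ and set $\tau=\sqrt{\mu s}$. The method below is \cite[Algorithm 1]{sght}, with its last quadratic term written through $\zeta_k(x):=x+\beta(x-x_k)$. Each subproblem is strongly convex, so the iterates are well defined.

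\begin{algorithm}[H]
\caption{The algorithm of Sun, Gao, He and Teo}\label{alg}
\textbf{Data:} $x_0=x_1=z_1\in\R^n$, $\lambda_1\in\R^m$, $\beta\ge0$, and positive numbers $\eta_0=1,\eta_1,\eta_2,\dots$

\textbf{For} $k=1,2,\dots$, set
\begin{align*}
\bar x_k&=x_k+\frac{x_k-x_{k-1}}{1+2\tau},\\
x_{k+1}&=\operatorname*{arg\,min}_{x\in\R^n}\Big\{f(\zeta_k(x))+\frac{(1+\beta)(1+2\tau)}{2s}\Big\|x-\bar x_k+\frac{s}{1+2\tau}A^\top(\lambda_k-\eta_kb)\Big\|^2\\
&\hspace{4cm}+\frac{\eta_k}{2\tau(1+\tau)}\big\|A\big((1+\tau)\zeta_k(x)-z_k\big)\big\|^2\Big\},\\
z_{k+1}&=\zeta_k(x_{k+1}),\\
\lambda_{k+1}&=\lambda_k+\eta_k\Big(Az_{k+1}-b+\frac1\tau A(z_{k+1}-z_k)\Big).
\end{align*}
\end{algorithm}

We first check that the iterates obey the same primal equation as the trajectories.

\begin{proposition}\label{same}
Put $u_k=x_k-x^*$ and $\theta=\beta\tau$, and use the notation \eqref{notation}. For every $k\ge1$, equation \eqref{primal} holds at the index $k+1$, and $\lambda_{k+1}-\lambda_k=\eta_kAw_{k+1}$.
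\end{proposition}

\begin{proof}
Since $y_k=z_k-x^*$, the second claim is the dual update. The optimality condition for $x_{k+1}$, divided by $1+\beta$, is
\[
\frac{1+2\tau}{s}(x_{k+1}-\bar x_k)+\nabla f(z_{k+1})+A^\top\Big[\lambda_k-\eta_kb+\frac{\eta_k}\tau A\big((1+\tau)z_{k+1}-z_k\big)\Big]=0.
\]
The first term is $\mu(D^2u+2Du)_{k+1}$ and the bracket is $\lambda_{k+1}$. Division by $\mu$ gives \eqref{primal}.
\end{proof}

The next theorem contains \cite[Theorem 4.1]{sght}, where $\beta\sqrt{\mu s}\le(\sqrt5-1)/2$ is required.

\begin{theorem}\label{disc}
Assume that $0\le\beta\le\frac9{4\sqrt{\mu s}}$, that $\eta_k\le\big(1+\frac{\sqrt{\mu s}}2\big)\eta_{k-1}$ for $k\ge1$, and that $\eta_k\to+\infty$. Then the iterates $(x_k,\lambda_k)$ of Algorithm \ref{alg} are bounded, and each of
\[
|f(x_k)-f(x^*)|,\qquad\|Ax_k-b\|,\qquad\|x_k-x^*\|,\qquad\|x_k-x_{k-1}\|
\]
is $\mathcal O\big(1/\sqrt{\eta_{k-1}}\big)$ as $k\to+\infty$.
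\end{theorem}

\begin{proof}
By Propositions \ref{key} and \ref{same}, inequality \eqref{decay} holds at the index $k+1$ for all $k\ge1$. Multiplying it by $\tau\eta_k$, we find
\begin{align*}
\big(1+\tfrac\tau2\big)\eta_kW_{k+1}-\eta_kW_k
&\le-\frac\tau\mu\ip{\lambda_{k+1}-\lambda^*}{\lambda_{k+1}-\lambda_k}\\
&\le\frac\tau{2\mu}\big(\|\lambda_k-\lambda^*\|^2-\|\lambda_{k+1}-\lambda^*\|^2\big).
\end{align*}
Since $\eta_k\le(1+\frac\tau2)\eta_{k-1}$, the sequence
\[
E_k:=\big(1+\tfrac\tau2\big)\eta_{k-1}W_k+\frac\tau{2\mu}\|\lambda_k-\lambda^*\|^2
\]
is non-increasing. Hence $(\lambda_k)$ is bounded and $\frac d2(\|u_k\|^2+\|v_k\|^2)\le W_k\le E_1/\eta_{k-1}$. This gives the rates for $x_k-x^*=u_k$ and $x_k-x_{k-1}=\tau(v_k-u_k)$. Since $\inf_k\eta_k>0$, the sequence $(x_k)$ is bounded, and \eqref{lip} gives the other two rates.
\end{proof}

\begin{corollary}\label{geom}
If $0\le\beta\le\frac9{4\sqrt{\mu s}}$ and $\eta_k=\big(1+\frac{\sqrt{\mu s}}2\big)^k$, then the four quantities in Theorem \ref{disc} are $\mathcal O\big((1+\frac{\sqrt{\mu s}}2)^{-k/2}\big)$.
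\end{corollary}

\begin{remark}
No constant larger than $\frac94$ works for all step sizes. Fix $\theta>\frac94$, take $f,A,b,a,\sigma$ as in Remark \ref{sharp}, and let $\beta=\theta/\tau$, $x_0=x_1=a$ and $\lambda_1=0$. The iterates then satisfy $\lambda_k=0$ and $D^2x+(2+\theta)Dx+x=0$, so that
\[
x_k=\big(C_1(1+\sigma\tau)^{-k}+C_2(1+\tau/\sigma)^{-k}\big)a.
\]
Here $C_1\ne0$ because $x_0=x_1\ne0$. Since $\sigma<\frac14$, we have $(1+\sigma\tau)^2<1+\frac\tau2$ for small $\tau$, and the conclusion of Corollary \ref{geom} fails.
\end{remark}

\section{Conclusions}

The continuous and discrete convergence theorems of \cite{sght} both follow from inequality \eqref{keyineq}, whose proof consists of expanding two inner products and applying convexity. The admissible damping is determined by the sign of the coefficient $c=\frac34-\frac\theta3$, and a quadratic example shows that the resulting constant $\frac94$ is optimal.

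The passage to discrete time relies on the scheme being fully implicit and on its subproblems being solved exactly. We have not examined whether the squares discarded in Proposition \ref{key} can absorb the errors of linearized or inexact steps.

\begin{thebibliography}{99}

\bibitem{zeng} Zeng, X., Lei, J., Chen, J.: Dynamical primal-dual Nesterov accelerated method and its application to network optimization. IEEE Trans. Automat. Control \textbf{68}, 1760--1767 (2023)

\bibitem{hhf} He, X., Hu, R., Fang, Y.-P.: ``Second-order primal'' + ``first-order dual'' dynamical systems with time scaling for linear equality constrained convex optimization problems. arXiv:2103.12931 (2021)

\bibitem{luo} Luo, H.: Accelerated primal-dual methods for linearly constrained convex optimization problems. arXiv:2109.12604 (2021)

\bibitem{zxh} Zhang, Y.-X., Xiao, Y.-B., He, X.: Accelerated primal-dual dynamics and algorithms for strongly convex-concave bilinear saddle point problems. arXiv:2610.29723 (2026)

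\bibitem{alp} Alecsa, C.D., L\'aszl\'o, S.C., Pin\c{t}a, T.: An extension of the second order dynamical system that models Nesterov's convex gradient method. Appl. Math. Optim. \textbf{84}, 1687--1716 (2021)

\bibitem{afk} Attouch, H., Fadili, J., Kungurtsev, V.: On the effect of perturbations in first-order optimization methods with inertia and Hessian driven damping. arXiv:2106.16159 (2021)

\bibitem{lhx} Li, H.-L., He, X., Xiao, Y.-B.: Fast convergence of dynamical systems with implicit Hessian damping and Tikhonov regularization. arXiv:2506.19545 (2025)

\bibitem{lx} Li, H.-L., Xiao, Y.-B.: Fast rates and strong convergence of Tikhonov-regularized mixed-order primal-dual dynamics for linearly constrained optimization without eventual ball conditions. arXiv:2609.06420 (2026)

\bibitem{wp} Wang, Z., Peypouquet, J.: Inertial primal dual dynamics with Hessian-driven damping for saddle point problems. arXiv:2607.26235 (2026)

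\bibitem{sght} Sun, X., Gao, Z., He, L., Teo, K.L.: Inertial primal-dual dynamics methods featuring implicit Hessian-driven damping for convex optimization problems in continuous and discrete time. arXiv:2608.25519 (2026)

\bibitem{popov} Popov, V.M.: Hyperstability of Control Systems. Springer, Berlin (1973)

\bibitem{gannot} Gannot, O.: Frequency criteria for exponential stability. arXiv:1910.10855 (2019)

\bibitem{cl} Chen, L., Luo, H.: A unified convergence analysis of first order convex optimization methods via strong Lyapunov functions. arXiv:2108.00132 (2021)

\bibitem{clw} Chen, L., Luo, H., Wei, J.: Accelerated gradient methods through variable and operator splitting. arXiv:2505.04065 (2025, revised 2026)

\bibitem{brezis} Br\'ezis, H.: Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)

\end{thebibliography}

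\end{document}
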